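# Linear-Time Leave-One-Out for ReLU Networks Trained with SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Data cleansing relies on knowing how a model would change if a training instance were removed. For stochastic gradient descent (SGD), the exact answer costs one retraining per instance, and efficient estimators replace it with a derivative of the training run. We show that for ReLU networks this derivative has non-vanishing relative error even as the learning rate tends to zero. The rescaled true influence converges to a jump process, and derivatives of every order miss the jumps. We then show that the true influences can be computed without separate retrainings. Consider a fixed ReLU architecture of any depth, trained by multi-epoch SGD with bounded total learning rate on $N$ independent instances with bounded densities. If no unit degenerates during training, all $N$ leave-one-out models can be computed to any inverse-polynomial accuracy in $O(N)$ expected time, which is the order of a single training run. The model retrained without $m\le N^{1-\varepsilon}$ instances then takes $O(m)$ expected time, apart from sorting. For worst-case data, the Strong Exponential Time Hypothesis rules out truly subquadratic time, even for one ReLU unit with four weights.

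## 1 Introduction

Removing harmful training instances is one of the simplest ways to improve a model. To choose them, one needs to know what the model would have been without them. Hara, Nitanda and Maehara (2019) made this precise for SGD. One reruns SGD with the same initial parameter and mini-batches while skipping an instance, and the change in the final parameter is the *SGD-influence* of that instance. Computing all $N$ influences in this way takes time of order $N^2$. Their first-order estimator takes linear time, and it has become a basis of trajectory-based data attribution.

The intended application was deep networks, and their experiments used ReLU activations. However, their non-convex analysis needs a Lipschitz Hessian, whereas the gradient of a ReLU network is discontinuous. Their experiments also suggest a gap: the rank correlation with the true influence was 0.93–0.95 for logistic regression and 0.45–0.75 for ReLU networks.

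Can the true influences of a ReLU network be obtained in the same order of time as the estimator?

**Problem 1 (Fast Retraining).** Given one run of ordinary SGD on a ReLU network, compute the results of all $N$ leave-one-out runs, with error negligible compared with the effect of one instance, in time linear in $N$.

A rough count shows the difficulty. With a learning rate of order $1/N$, one deletion moves the parameter by about $1/N$. Each later instance then has a chance of about $1/N$ of seeing a different activation pattern, and there are about $N$ later instances. We should therefore expect a few activations to flip. Each flip moves the parameter as much as the deletion did, and it can cause further flips.

The same count suggests a remedy. Only a few steps of the original run come close to a kink, and these steps are shared by all deletions. We replay them exactly and cross the long smooth stretches between them in constant time. The main work is to prove that cascades of flips stay small and that their outcomes can be decided reliably, although SGD reuses the data.

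We make three contributions.

- We identify the limit law of SGD-influence in ReLU networks (Theorem 7). Whenever the limit can jump, Taylor expansions in the instance weights are inconsistent.
- We solve Problem 1 for independent data with bounded densities (Theorem 11). The method allows any depth, any fixed number of epochs, any data-independent order, and deletions of whole sets. It certifies its own accuracy.
- We show that an assumption on the data is needed (Theorem 12). In the worst case, even constant relative accuracy takes essentially $N$ retrainings.

These results concern a fixed architecture as $N$ grows. The constants can be exponential in the size of the network. Like the bound of Hara et al., they are also exponential in the total learning rate. We report no experiments.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf 1\{\cdot\}$ for an indicator. A *slab* is the region between two parallel hyperplanes.

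## 2 Preliminaries

An instance is $z=(x,y)$, where $x\in X=[-1,1]^d$ and $y$ lies in a compact set $Y$. The parameter is $\theta\in\mathbb R^p$.

**ReLU networks.** The network has $M$ hidden units. The preactivation $h_a(x;\theta)$ of unit $a$ is an affine function of $x$ and of $\mathrm{ReLU}(h_{a'})$ for $a'<a$. The output $f(x;\theta)$ is an affine function of $x$ and all $\mathrm{ReLU}(h_a)$. All coefficients are affine in $\theta$, which allows convolutions, skip connections and frozen weights. The loss is $\ell(z;\theta)=\varphi(f(x;\theta),y,\theta)$ with $\varphi$ infinitely differentiable.

The *pattern* of $x$ is $\sigma(x;\theta)=(\mathbf 1\{h_a(x;\theta)>0\})_{a\le M}$. For fixed $\sigma\in\{0,1\}^M$, replacing each $\mathrm{ReLU}(h_a)$ by $\sigma_ah_a$ gives smooth functions $h_a^\sigma$, $\ell^\sigma$ and $g^\sigma=\nabla_\theta\ell^\sigma$. Each $h^\sigma_a$ is affine in $x$. Backpropagation returns $g(z;\theta)=g^{\sigma(x;\theta)}(z;\theta)$.

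Fix an open ball $\mathcal B\subset\mathbb R^p$. Choose $\Lambda\ge1$ such that, on $X\times Y\times\mathcal B$, every $g^\sigma$ has norm at most $\Lambda$, and every $g^\sigma$ and $h_a$ is $\Lambda$-Lipschitz in $x$ and in $\theta$. The *margin*
$$\rho(x;\theta)=\Lambda^{-1}\min_a|h_a(x;\theta)|$$
is then 1-Lipschitz in $\theta$, and for $\theta,\theta'\in\mathcal B$,
$$\|\theta'-\theta\|<\rho(x;\theta)\quad\Longrightarrow\quad\sigma(x;\theta')=\sigma(x;\theta).\tag{1}$$

**SGD.** For $t=1,\dots,T-1$, SGD uses a nonempty mini-batch $S_t$ and a learning rate $\eta_t$:
$$\theta^{[t+1]}=\theta^{[t]}-\alpha_t\sum_{i\in S_t}g(z_i;\theta^{[t]}),\qquad \alpha_t=\eta_t/|S_t|.$$
A pair $(t,i)$ with $i\in S_t$ is a *visit*. Its pattern and margin are $\sigma_{t,i}=\sigma(x_i;\theta^{[t]})$ and $\rho_{t,i}=\rho(x_i;\theta^{[t]})$.

**Assumption 2 (Schedule).** The initial parameter, mini-batches and learning rates are fixed independently of the data. Each instance has at most $K$ visits. Moreover, $\eta_t\le1/(2\Lambda)$ and $\alpha_t\le\alpha:=\gamma/N$ for some $\gamma\ge1$.

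Thus the total learning rate $\sum_t\eta_t$ is at most $K\gamma$. Both cyclic order and random reshuffling are allowed.

**Assumption 3 (Data).** The instances are independent. Given $y_i$, the input $x_i$ has a density bounded by $B$.

We also need to exclude units whose preactivation vanishes on a whole region of inputs.

**Definition 4 (Nondegeneracy).** An open set $U\subset\mathcal B$ is *nondegenerate* if there is $c_0>0$ such that
$$|h_a(x;\theta)|+\|\nabla_xh^\sigma_a(x;\theta)\|\ge c_0,\qquad\sigma=\sigma(x;\theta),$$
for all $a$, $x\in X$ and $\theta\in U$.

We fix such a set $U$ and a compact set $\Theta\subset U$. Let $\mathcal G$ be the event that the original run stays in $\Theta$. We assume nothing about the retrained runs.

For example, take $f=\sum_av_a\mathrm{ReLU}(\langle w_a,(x,1)\rangle)$ with the logistic loss. Nondegeneracy asks only that each $w_a$ stay away from zero. The iterates are bounded, and $\|w_a\|^2-v_a^2$ changes by $O(\eta_t^2)$ per step (Du et al., 2018). Hence $\mathcal G$ holds surely, for a suitable $\Theta$, if initially $\|w_a\|>|v_a|$ for all $a$ and $\max_t\eta_t$ is small. For deeper networks, $\mathcal G$ is a hypothesis on the run.

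**Constants.** The notation $O(\cdot)$ hides dependence on the network, the loss, $\mathcal B,U,\Theta,B,K$, and the exponents $b,\varepsilon$ introduced below. The symbols $C$ and $1/c$ denote quantities bounded by $e^{O(\gamma)}$, which may change between occurrences. We put $A=e^{\Lambda K\gamma}$, and we fix $r_*>0$ such that the closed $r_*$-neighborhood of $\Theta$ lies in $U$.

For $\theta\in U$, Definition 4 shows that $\{x\in X:\rho(x;\theta)\le r\}$ is covered by at most $M2^M$ slabs of width $O(r)$. Under Assumption 3, there is therefore a constant $\kappa\ge1$ with
$$\Pr\big(\rho(x_i;\theta)\le r\big)\le\kappa r\qquad(\theta\in U,\ r>0).\tag{2}$$

## 3 SGD-Influence of ReLU Networks

We use the definition of Hara et al. (2019), stated for sets.

**Definition 5 (SGD-Influence).** For $J\subset\{1,\dots,N\}$, the counterfactual run starts at $\theta^{[1]}$ and follows
$$\theta_{-J}^{[t+1]}=\theta_{-J}^{[t]}-\alpha_t\sum_{i\in S_t\setminus J}g(z_i;\theta_{-J}^{[t]}).$$
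The *SGD-influence* of $J$ is $\delta_J^{[t]}=\theta_{-J}^{[t]}-\theta^{[t]}$. We write $\delta_j$ when $J=\{j\}$.

In this section only, we consider one epoch with $S_t=\{t\}$, $\eta_t=\alpha=\gamma/N$ and $T=N+1$. The estimator of Hara et al. is then
$$\Delta\theta_{-j}=\alpha Z_N\cdots Z_{j+1}\,g(z_j;\theta^{[j]}),\qquad Z_t=I-\alpha\nabla_\theta g^{\sigma_{t,t}}(z_t;\theta^{[t]}).$$

**Example 6.** Let $\ell=\mathrm{ReLU}(\theta-x)+\mathrm{ReLU}(x-\theta)$, with $x$ uniform on $[-1,1]$. Let $\theta^{[1]}=0$, and let $1/\alpha$ be an integer. After step $j$, the two runs are adjacent points of $\alpha\mathbb Z\cap[-1,1]$. At each later step they move together, unless $x_t$ falls between them. This has probability $\alpha/2$, and then they swap places. Since every $Z_t$ equals 1,
$$\Pr\big(\delta_j^{[T]}=-\Delta\theta_{-j}\big)=\tfrac12\big(1-(1-\alpha)^{N-j}\big)\ge\tfrac12\big(1-e^{-\gamma/2}\big)\qquad(j\le N/2).$$
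For large $\gamma$, the estimated sign is hardly better than a coin flip, however small the learning rate is.

We now describe the general case. Fix $\gamma$ and $\theta^{[1]}$. Let the instances be i.i.d. with law $\psi(x,y)\,dx\,\mu(dy)$, where $\mu$ is the law of $y$, and $\psi$ is bounded, continuous in $x\in\mathbb R^d$, and zero outside $X$. Put
$$\bar g(\theta)=\mathbb E\,g(z;\theta),\qquad \bar H(\theta)=\mathbb E\big[\nabla_\theta g^\sigma(z;\theta)\big|_{\sigma=\sigma(x;\theta)}\big].$$
We impose two conditions.

- The flow $\dot\vartheta_s=-\bar g(\vartheta_s)$ with $\vartheta_0=\theta^{[1]}$ stays in $U$ for $s\in[0,\gamma]$.
- For almost every $s$, the sets $\Sigma_a(s)=\{x\in X:h_a(x;\vartheta_s)=0\}$ of different units meet only within finitely many affine subspaces of codimension two.

For one hidden layer, the second condition holds when no two units share a hyperplane.

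Let $\Pi$ be a Poisson process of points $(s,a,z,w)$, with $w\in\mathbb R$ and intensity $ds\,\nu_s$, where
$$\nu_s(a,dz,dw)=\frac{\psi(x,y)}{\|\nabla_xh_a(x;\vartheta_s)\|}\,\mathrm{vol}_{\Sigma_a(s)}(dx)\,\mu(dy)\,dw.$$
Here $\mathrm{vol}_{\Sigma_a(s)}$ is surface measure. At a point of $\Pi$, let $n=\nabla_\theta h_a(x;\vartheta_s)$. Let $[g]$ be the gradient at $(z,\vartheta_s)$ with unit $a$ on, minus the gradient with unit $a$ off.

Define $V_s$ for $s\ge s_0$ as follows. It starts at $g(z_*;\vartheta_{s_0})$, where $z_*$ is an independent instance. It follows $\dot V_s=-\bar H(\vartheta_s)V_s$, and at each point of $\Pi$ it changes by
$$V_s-V_{s-}=-\big(\mathbf 1\{w+\langle n,V_{s-}\rangle>0\}-\mathbf 1\{w>0\}\big)\,[g].\tag{3}$$
The jumps are bounded and occur at rate $O(\|V_s\|)$, so there are finitely many of them. Let $V^0$ be the solution with the same initial value and no jumps.

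**Theorem 7.** In this setting, if $N\to\infty$ and $\alpha j\to s_0\in[0,\gamma)$, then
$$\alpha^{-1}\big(\delta_j^{[T]},\ \Delta\theta_{-j}\big)\longrightarrow\big(V_\gamma,\ V^0_\gamma\big)\quad\text{in distribution}.$$
If $V$ has a nonzero jump with positive probability, then $\Pr(V_\gamma\ne V^0_\gamma)>0$. In that case the relative error of $\Delta\theta_{-j}$ does not tend to zero in probability.

Higher-order derivatives have the same limit $V_\gamma^0$ (Appendix A). An accurate method must therefore account for the jumps.

## 4 Computing SGD-Influence

We return to the general schedules of Assumption 2. We first construct an estimator and state its properties, and then turn it into an algorithm.

### 4.1 Proposed Estimator

Freeze every pattern at its value in the original run. A deviation $v$ then evolves by the smooth map
$$\Psi_t(v)=v-\alpha_t\sum_{i\in S_t}\big(g^{\sigma_{t,i}}(z_i;\theta^{[t]}+v)-g(z_i;\theta^{[t]})\big),$$
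which fixes the origin. The true influence satisfies the exact identity
$$\delta_J^{[t+1]}=\Psi_t(\delta_J^{[t]})+\sum_{i\in S_t}\xi_{t,i}(\delta_J^{[t]}),\tag{4}$$
where
$$\xi_{t,i}(v)=\alpha_t\big(g^{\sigma_{t,i}}(z_i;\theta^{[t]}+v)-\mathbf 1\{i\notin J\}\,g(z_i;\theta^{[t]}+v)\big).$$
By (1), the correction $\xi_{t,i}(v)$ vanishes if $i\notin J$ and $\|v\|<\rho_{t,i}$, as long as the parameters lie in $\mathcal B$.

Call a visit *$r$-fragile* if $\rho_{t,i}\le r$, and let $F(r)$ be the number of such visits. Given $r$ and $J$, a visit $(t,i)$ is *listed* if it is $r$-fragile or $i\in J$. A step is listed if it contains a listed visit.

Let $\Psi_{s:t}=\Psi_{t-1}\circ\dots\circ\Psi_s$, and let $P_{s:t}$ be its Taylor polynomial of degree $q$ at the origin. The estimator starts from $v^{[1]}=0$. It crosses each maximal stretch $s,\dots,t-1$ of unlisted steps by
$$v^{[t]}=P_{s:t}(v^{[s]}),\tag{5}$$
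and it crosses each listed step $t$ by
$$v^{[t+1]}=P_{t:t+1}(v^{[t]})+\sum_{i:\,(t,i)\text{ listed}}\xi_{t,i}(v^{[t]}).\tag{6}$$
It performs two tests and stops at the first failure.

- **Norm test.** After computing a value $v^{[t]}$, check that $\|v^{[t]}\|\le r/(2A)$.
- **Margin test.** Before applying (6), check that $\rho(x_i;\theta^{[t]}+v^{[t]})>N^{-b}$ for every listed $(t,i)$ with $i\notin J$.

From now on, $b\ge3$ and $\varepsilon\in(0,1)$ are arbitrary constants, and $q=\lceil2(b+1)/\varepsilon\rceil$.

### 4.2 Properties of the Estimator

**Accuracy.** The tests certify the estimate on every dataset.

**Theorem 8.** Under Assumption 2, there is $N_0=e^{O(\gamma)}$ with the following property. Suppose that $N\ge N_0$, that $\mathcal G$ holds, and that $1/N\le r\le N^{-\varepsilon/2}$. Then, for every $J$, every value computed before the estimator stops satisfies
$$\|v^{[t]}-\delta_J^{[t]}\|\le N^{-b}.$$

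**Few fragile visits.** For random data, cascades of flips amplify a deletion by only a constant factor.

**Theorem 9.** Under Assumptions 2 and 3, there is $R=e^{O(\gamma)}$ with the following property. For each integer $1\le k\le cN$, outside an exceptional event of probability at most $Ce^{-ck}$, the event $\mathcal G$ implies
$$\max_{|J|\le k}\ \max_t\|\delta_J^{[t]}\|\le\frac{Rk}N\qquad\text{and}\qquad F(k/N)\le Ck.$$

**No near ties.** A counterfactual run rarely comes close enough to a kink to fail the margin test. This needs proof because, after the first epoch, the parameter depends discontinuously on the instance being visited.

**Theorem 10.** Under Assumptions 2 and 3, for each fixed $J$ with $|J|\le cN$,
$$\Pr\Big(\mathcal G\text{ holds, and }\rho(x_i;\theta_{-J}^{[t]})\le N^{-2}\text{ for some visit }(t,i)\text{ with }i\notin J\Big)\le\frac CN.$$

## 5 Proposed Method for Fast Retraining

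The method has a training phase and an inference phase. It is given $\Lambda$ and $N_0$. We charge unit cost for real arithmetic, comparisons, memory access, and evaluating a derivative of $\varphi$.

**Algorithm 1 (Training Phase).**

1. Run SGD. Store each $\theta^{[t]}$, $\sigma_{t,i}$ and $\rho_{t,i}$, and the visits of each instance.
2. Store $Q_t=P_{1:t}$ and its compositional inverse $Q_t^{-1}$, truncated at degree $q$.
3. For each radius $r=2^l/N\le N^{-\varepsilon/2}$ with integer $l\ge0$, store the $r$-fragile visits in time order. Obtain each list by filtering the list for the next larger radius.

The polynomial $Q_{t+1}$ is the truncation of $P_{t:t+1}\circ Q_t$. Its linear part is invertible because $\Lambda\eta_t\le1/2$. Since all the maps fix the origin, $P_{s:t}$ is the truncation of $Q_t\circ Q_s^{-1}$. Thus (5) takes constant time, regardless of the length of the stretch.

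**Algorithm 2 (Inference Phase, given $J$).**

1. If $N<N_0$, go to step 4. Otherwise, sort the visits of $J$ by time.
2. Take the stored radii $r\ge|J|/N$ in increasing order. For each one, merge its list with the visits of $J$ and run (5)–(6).
3. If all tests pass, return $v^{[T]}$. If a norm test fails, take the next radius. If a margin test fails or no radius remains, go to step 4.
4. Run the counterfactual SGD in full and return $\delta_J^{[T]}$.

Our main result follows. The expected time *on $\mathcal G$* means the expectation of the time multiplied by the indicator of $\mathcal G$.

**Theorem 11.** Suppose that Assumptions 2 and 3 hold.

1. On $\mathcal G$, Algorithm 2 returns $\delta_J^{[T]}$ with error at most $N^{-b}$, for every $J$.
2. Algorithm 1 takes expected time $e^{O(\gamma)}N$ on $\mathcal G$.
3. For each fixed $J$ of size $1\le m\le N^{1-\varepsilon}$, Algorithm 2 takes expected time $e^{O(\gamma)}m$ on $\mathcal G$, apart from sorting at most $Km$ integers.

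In particular, all $N$ leave-one-out models are obtained to accuracy $N^{-b}$ in total expected time $e^{O(\gamma)}N$ on $\mathcal G$.

For fixed $\gamma$, this order is optimal, since there are $N$ outputs. It remains $N^{1+o(1)}$ when $\gamma=o(\log N)$. Taking inner products with a query vector solves the linear influence estimation problem of Hara et al. Evaluating each model on its omitted instance gives leave-one-out cross-validation in the same time. Part 1 also covers sets $J$ chosen after seeing the data, while part 3 does not.

**Worst-case data.** Assumption 3 cannot be dropped. The Orthogonal Vectors (OV) problem asks whether two sets of $n$ vectors in $\{0,1\}^D$ contain an orthogonal pair, with one vector from each set. The OV conjecture states that for every $\varepsilon'>0$ there is $C'$ such that no randomized algorithm solves it in time $O(n^{2-\varepsilon'})$ when $D=\lceil C'\log n\rceil$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

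**Theorem 12.** Let $f(x;\theta)=\mathrm{ReLU}\big(\sum_{k=1}^4\theta_kx^{(k)}+x^{(5)}\big)$ and $\ell=-yf$, with $y\in\{-1,1\}$. Run one epoch of SGD from zero, with batch size one and learning rate $1/N$. Under the OV conjecture, for no $\varepsilon'>0$ can a word-RAM algorithm compute all $\delta_j^{[T]}$ with error less than $1/(32N)$ in time $N^{2-\varepsilon'}\mathrm{poly}(L)$ on all datasets with $L$-bit entries.

This network is nondegenerate everywhere and its runs are bounded, so the hardness comes from the data alone.

## 6 Related Studies

**Influence estimation.** Influence functions (Koh and Liang, 2017) describe changes in a minimizer, and Rubinstein and Hopkins (2025) analyze their accuracy for convex problems. The trajectory-based approach of Hara et al. (2019) was developed by Bae et al. (2024), Wang et al. (2025), and Ilyas and Engstrom (2025). Deng et al. (2026) study how its error depends on the learning rate and the trajectory length. Theorem 7 exhibits a relative error that persists as the learning rate vanishes with the total learning rate fixed.

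Gunn (2026) obtains vanishing error by sketching higher derivatives, for arithmetic circuits that satisfy a stability assumption. That scheme depends far more mildly on model size than ours. It estimates the Taylor series in the instance weights, which for a ReLU network describes the run with frozen patterns. We know of no earlier subquadratic method with a guarantee of vanishing relative error for the SGD-influences of ReLU networks.

**Discontinuous dynamics.** Propagating changed branch decisions along a stored path goes back to finite perturbation analysis (Ho et al., 1983). Stewart and Anitescu (2010) showed that differentiating a discretized discontinuous system gives incorrect sensitivities.

The closest study is that of Li, Zhou and Yan (2026). For full-batch gradient descent, they show that changes in activation steps matter for perturbations of the order of the step size. They predict these changes by a recursion, assuming finitely many separated transverse crossings and a positive margin. They also give certificates in contractive affine regions. We share the idea of correcting a smooth propagation at switching events and verifying the result. In our setting the dataset grows, and both the sparsity of the events and the margins are proved from the randomness of the data. Zhao et al. (2026) study related rare gate disagreements between nearly identical units within one SGD run.

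**Fast retraining.** DeltaGrad (Wu et al., 2020) reuses a cached trajectory for smooth strongly convex losses, but traverses every step for each deletion. Sharding (Bourtoule et al., 2021) changes the learning algorithm.

**Proof techniques.** Truncated Taylor arithmetic is standard (Griewank and Walther, 2008). Anti-concentration is used to count activation flips in wide networks by Du et al. (2019). Theorem 9 builds on leave-one-out decoupling, as in Ma et al. (2020), with whole sets left out. The Poisson limit uses the conditional-intensity method of Durrett and Resnick (1978). Backurs et al. (2017) proved fine-grained lower bounds for other learning problems.

## 7 Conclusion

The SGD-influence of an instance in a ReLU network consists of a smooth part and a few jumps of the same order. Differentiation recovers only the smooth part. For random data, the jumps can occur only at a short list of steps that is visible in the original run. Replaying that list gives every leave-one-out model in linear total expected time.

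Three cases remain open: networks that grow with $N$, runs in which units degenerate, and total learning rates beyond $o(\log N)$. The last includes the schedule $\eta\asymp T^{-1/2}$.

## A Relation to Hara et al. (2019)

Take $q=1$ in (5)–(6), list only the visits of $j$, and evaluate their corrections at $v=0$. The result is exactly the multi-epoch estimator of Hara et al.

Raising the order alone does not remove its error. In the setting of Theorem 7, give $z_j$ the weight $1-\lambda$. On $\mathcal G$, all margins are positive almost surely. For small $\lambda$, the final parameter therefore changes by $\Psi_{j+1:T}(\lambda\alpha g(z_j;\theta^{[j]}))$. Its Taylor polynomial in $\lambda$ of any fixed degree, evaluated at $\lambda=1$, is
$$P_{j+1:T}\big(\alpha g(z_j;\theta^{[j]})\big).$$
By Lemma 13 below, this is within $CN^{-2}$ of $\Delta\theta_{-j}$. After division by $\alpha$, it also converges to $V^0_\gamma$.

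## B Proof of Theorems

We begin with a lemma on the frozen dynamics. Write $\tau_{s:t}=\sum_{s\le u<t}\eta_u\le K\gamma$.

**Lemma 13.** Fix any degree $q\ge1$. On $\mathcal G$, if $\|v\|,\|v'\|\le r_*/A$, then
$$\|\Psi_{s:t}(v)-\Psi_{s:t}(v')\|\le e^{\Lambda\tau_{s:t}}\|v-v'\|,\qquad \|\Psi_{s:t}(v)-P_{s:t}(v)\|\le C\tau_{s:t}\|v\|^{q+1}.$$

*Proof.* On the ball of radius $r_*$, we have $\|D\Psi_u\|\le1+\Lambda\eta_u$, and $\|D^l\Psi_u\|=O(\eta_u)$ for $2\le l\le q+1$. Since $\Psi_u(0)=0$, an orbit starting in the ball of radius $r_*/A$ stays in the ball of radius $r_*$. The first bound follows.

Let $d_l(t)$ be the supremum of $\|D^l\Psi_{s:t}\|$ on the smaller ball. Then $d_1(t)\le A$. For $l\ge2$ we have $d_l(s)=0$, and the chain rule gives
$$d_l(t+1)\le(1+\Lambda\eta_t)d_l(t)+O(\eta_t)\,\pi_l\big(d_1(t),\dots,d_{l-1}(t)\big)$$
for a fixed polynomial $\pi_l$. Induction on $l$ yields $d_l(t)\le C\tau_{s:t}$ for $2\le l\le q+1$. Taylor's theorem gives the second bound. ∎

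### B.1 Proof of Theorem 7

*Step 1: the original run.* Take $\Theta\subset U$ to be a compact neighborhood of the path $\vartheta$, and stop the run if it leaves $\Theta$. By (1) and (2), $\bar g$ is Lipschitz on $U$. By dominated convergence, $\bar H$ is continuous on $U$.

Each SGD step is an Euler step for $-\bar g$, plus $\alpha$ times a bounded martingale difference. Doob's inequality shows that the largest partial sum of these noise terms tends to zero in probability. Gronwall's inequality then gives
$$\max_t\|\theta^{[t]}-\vartheta_{\alpha(t-1)}\|\to0$$
in probability. In particular, $\Pr(\mathcal G)\to1$.

The same argument shows that $Z_{t-1}\cdots Z_1$ converges uniformly to the solution of $\dot\Phi_s=-\bar H(\vartheta_s)\Phi_s$, $\Phi_0=I$. Since $\Phi_s$ is invertible, all products $Z_{t-1}\cdots Z_u$ converge uniformly to the corresponding propagators.

*Step 2: the visits near kinks.* Let $\Pi_N$ consist of the points
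$$\big(\alpha t,\ a,\ z_t,\ h_a(x_t;\theta^{[t]})/\alpha\big),\qquad j<t\le N,\quad a\le M.$$
Let $\chi\ge0$ be continuous with compact support. We claim that, for almost every $s$, whenever $s_N\to s$ and $\theta_N\to\vartheta_s$,
$$\frac1\alpha\,\mathbb E\Big[1-\exp\Big(-\sum_a\chi\big(s_N,a,z,h_a(x;\theta_N)/\alpha\big)\Big)\Big]\longrightarrow\int(1-e^{-\chi(s,\cdot)})\,d\nu_s.\tag{7}$$

Remove from $X$ the open $\zeta$-neighborhood of the exceptional subspaces of codimension two. Within $X$, this neighborhood meets any slab of width $O(\alpha)$ in volume $O(\zeta\alpha)$, and it meets any hyperplane in surface measure $O(\zeta)$. It therefore contributes $O(\zeta)$ to both sides of (7).

Near each remaining point, at most one preactivation can be close to zero. It is given there by a single function $h_a^\sigma$, which is affine in $x$ with nonzero gradient. Use a finite partition of unity and substitute $w=h_a^\sigma/\alpha$ for one coordinate. Continuity and boundedness of $\psi$ give convergence on this part. Letting $\zeta\to0$ proves (7).

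Let $X_t$ be the sum of $\chi$ over the points of step $t$, and put $p_t=\mathbb E[1-e^{-X_t}\mid z_1,\dots,z_{t-1}]$. Both are set to zero after stopping. By (2), $p_t=O(\alpha)$. Step 1, (7) and bounded convergence give
$$\sum_{t>j}p_t\longrightarrow I(\chi):=\int_{s_0}^\gamma\!\int(1-e^{-\chi})\,d\nu_s\,ds$$
in probability. The product $\prod_{t>j}e^{-X_t}/(1-p_t)$ is bounded, and its conditional mean given $z_j$ is one. Hence $\mathbb E[e^{-\sum_tX_t}\mid z_j]\to e^{-I(\chi)}$ in $L^1$. This is the Laplace functional of $\Pi$ on $[s_0,\gamma]$. Thus $(z_j,\Pi_N)$ converges in distribution to the independent pair $(z_*,\Pi)$.

*Step 3: the influence.* By Skorokhod's representation theorem, we may assume that the convergences in Steps 1 and 2 hold almost surely. Since $z_*$ has positive margin almost surely,
$$\delta_j^{[j+1]}/\alpha=g(z_j;\theta^{[j]})\to V_{s_0}.$$
Step 1 now gives $\Delta\theta_{-j}/\alpha\to V_\gamma^0$.

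Choose $\bar w>\Lambda A\sup_s\|V_s\|+1$ such that no point of $\Pi$ has $|w|=\bar w$. There are finitely many points with $|w|<\bar w$. Almost surely they have distinct times, each lies on only one $\Sigma_a(s)$, and each satisfies $w\notin\{0,-\langle n,V_{s-}\rangle\}$. The last property holds because $V_{s-}$ is predictable and $w$ has Lebesgue intensity. For large $N$, these points correspond one to one with the steps $t>j$ at which $\rho_{t,t}\le\bar w\alpha/\Lambda$.

We proceed by induction over these steps. Between them, Lemma 13 keeps $\|\delta_j^{[t]}\|$ below $\bar w\alpha/\Lambda$, so the corrections in (4) vanish. By Lemma 13 with $q=1$, the vector $\delta_j/\alpha$ is transported by the products of the $Z_t$, up to $o(1)$.

At a step corresponding to a point of $\Pi$,
$$h_a(x_t;\theta^{[t]}+\delta_j^{[t]})/\alpha\to w+\langle n,V_{s-}\rangle,$$
and all other units keep their signs. The correction in (4), divided by $\alpha$, therefore tends to (3). This proves $\delta_j^{[T]}/\alpha\to V_\gamma$.

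Finally, after the first nonzero jump, the integrated jump rate along the jump-free continuation is finite. With positive conditional probability, no further jump occurs. On that event, $V_\gamma-V^0_\gamma$ is the image of a nonzero vector under an invertible matrix. ∎

### B.2 Proof of Theorem 8

Write $E_t=\|v^{[t]}-\delta_J^{[t]}\|$, and let $C$ be the constant in Lemma 13. We prove, by induction over the computed values, that
$$E_t\le Cr^{q+1}\tau_{1:t}\,e^{3\Lambda\tau_{1:t}}.\tag{8}$$
Since $r^{q+1}\le N^{-b-1}$, we can choose $N_0=e^{O(\gamma)}$ such that the right side is at most $N^{-b}$, and such that $N^{-b}\le r/(4A)$ and $r\le r_*$.

Suppose that (8) holds at time $s$ and that $v^{[s]}$ passed the norm test. Then both $v^{[s]}$ and $\delta_J^{[s]}$ have norm at most $r/A$.

If the steps $s,\dots,t-1$ are unlisted, the frozen orbit of $\delta_J^{[s]}$ has norm at most $r$ throughout, while every margin exceeds $r$. All corrections vanish, so $\delta_J^{[t]}=\Psi_{s:t}(\delta_J^{[s]})$. Lemma 13 gives
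$$E_t\le e^{\Lambda\tau_{s:t}}E_s+C\tau_{s:t}r^{q+1}.$$

If step $s$ is listed, its unlisted visits again have zero correction. For a listed visit with $i\notin J$, the margin test and (1) show that $x_i$ has the same pattern at $\theta^{[s]}+v^{[s]}$ and at $\theta_{-J}^{[s]}$. For $i\in J$, the correction is smooth. In both cases,
$$\|\xi_{s,i}(v^{[s]})-\xi_{s,i}(\delta_J^{[s]})\|\le2\Lambda\alpha_sE_s.$$
Comparing (4) with (6) gives $E_{s+1}\le(1+3\Lambda\eta_s)E_s+C\eta_sr^{q+1}$. Both recurrences preserve (8). ∎

### B.3 Proof of Theorem 9

By (1), for $\theta,\theta'\in\mathcal B$,
$$\|g(z;\theta')-g(z;\theta)\|\le\Lambda\|\theta'-\theta\|+2\Lambda\,\mathbf 1\{\rho(x;\theta)\le\|\theta'-\theta\|\}.$$
Put $r_0=\Lambda K\alpha k\ge k/N$. If $|J|\le k$ and both runs lie in $\mathcal B$ before time $t$, then
$$\|\delta_J^{[t]}\|\le r_0+\Lambda\alpha\sum_{(s,i):\,s<t}\Big(\|\delta_J^{[s]}\|+2\cdot\mathbf 1\{\rho_{s,i}\le\|\delta_J^{[s]}\|\}\Big).\tag{9}$$
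We will bound the influences and the number of fragile visits together.

*Windows.* Set
$$\lambda=\Lambda(1+4e^2K\kappa),\qquad R=\Lambda K\gamma\,e^{2\lambda K\gamma+1},\qquad W=\Big\lfloor\frac N{2e^2\kappa R}\Big\rfloor,\qquad\beta=\lambda\alpha W\le\frac12.$$
Choose $c$ so small that $1\le k\le cN$ implies $Rk/N\le r_*$ and $W\ge N/(4e^2\kappa R)$.

Order the visits by time, breaking ties arbitrarily. Split them into consecutive windows of $W$ visits, the last possibly shorter. There are at most $KN/W+1\le C$ windows. For window $l$, define
$$r_l=r_0(1-\beta)^{-l},\qquad k_l=2e^2\kappa Wr_l.$$
Using $(1-\beta)^{-1}\le e^{2\beta}$, we obtain
$$r_l=r_0+\beta\sum_{l'=1}^lr_{l'},\qquad r_l\le Rk/N,\qquad ck\le k_l\le k.\tag{10}$$

*The exceptional event.* Let $u=\lceil k_l\rceil\le k$. Call window $l$ *bad* if it contains visits $(t_i,i)$, indexed by a set $I$ of $u$ distinct instances, such that
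$$\theta_{-I}^{[t_i]}\in U\quad\text{and}\quad\rho(x_i;\theta_{-I}^{[t_i]})\le2r_l\qquad\text{for all }i\in I.$$
The whole run $\theta_{-I}$ is independent of $(z_i)_{i\in I}$. By (2) and a union bound,
$$\Pr(\text{window }l\text{ is bad})\le\binom Wu(2\kappa r_l)^u\le\Big(\frac{2e\kappa Wr_l}{u}\Big)^u\le e^{-u}.$$
Thus some window is bad with probability at most $Ce^{-ck}$.

*Induction.* Suppose that $\mathcal G$ holds and no window is bad. We prove the following statement by induction on $t$:

> If all visits before step $t$ lie in the first $l$ windows, then $\|\delta_J^{[t]}\|\le r_l$ for every $|J|\le k$.

It is trivial for $t=1$. Assume it at all earlier times. Then $\|\delta_J^{[s]}\|\le r_{l'}$ whenever $s<t$ and a visit of step $s$ lies in window $l'$.

We claim that fewer than $k_{l'}$ distinct instances have an $r_{l'}$-fragile visit in window $l'$ before step $t$. Otherwise, let $I$ consist of $\lceil k_{l'}\rceil$ of them. The induction hypothesis applies to $J=I$. At each of the chosen visits, $\theta_{-I}$ is therefore in $U$ and has margin at most $2r_{l'}$. This makes the window bad, a contradiction.

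Each instance has at most $K$ visits, so (9) and (10) give
$$\|\delta_J^{[t]}\|\le r_0+\Lambda\alpha\sum_{l'\le l}(Wr_{l'}+2Kk_{l'})=r_0+\beta\sum_{l'\le l}r_{l'}=r_l.$$
This completes the induction and proves the bound on the influences. The counting claim at $t=T$ gives $F(k/N)\le\sum_lKk_l\le Ck$. ∎

We record three consequences for later use.

**(a)** The proof uses the schedule only through its independence of the data, the bound $\alpha_t\le\alpha$, and the bound $K$ on visits. It therefore applies with a fixed counterfactual run as the original run, and with any compact subset of $U$ as $\Theta$.

**(b)** Consider a run that adds one instance, with any value in $X\times Y$, to at most K batches while keeping the weights $\alpha_t$. Its deviation also satisfies (9). On $\mathcal G$ and outside the exceptional event, the same counts and the same induction bound this deviation by $Rk/N$.

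**(c)** For $r\ge1/N$,
$$\mathbb E\big[F(r)^2\mathbf 1_{\mathcal G}\big]\le C(Nr)^2.\tag{11}$$
Indeed, $\Pr(\mathcal G,\ F(r)>Ck)\le Ce^{-ck}$ for all integers $Nr\le k\le cN$, and always $F(r)\le KN$.

### B.4 Proof of Theorem 10

We may assume $N\ge C$. Let $\Theta'$ be the closed $r_*$-neighborhood of $\Theta$. By Theorem 9 with $k=\lfloor cN\rfloor$, the probability that $\mathcal G$ holds and $\theta_{-J}$ leaves $\Theta'$ is at most $Ce^{-cN}$. By (a), it suffices to treat $J=\emptyset$, for an arbitrary compact $\Theta\subset U$ and possibly empty batches.

For a visit $(t,i)$, let $\mathcal E_{t,i}$ be the event that $\mathcal G$ holds, all visits at earlier steps have margin greater than $N^{-2}$, and $\rho_{t,i}\le N^{-2}$. It suffices to prove $\Pr(\mathcal E_{t,i})\le C/N^2$, since there are at most $KN$ visits.

*Coarse scale.* Apply Theorem 9 to the run $\theta_{-i}$ and the set $\Theta'$. Let $k_*$ be the smallest $k\le cN$ whose exceptional event does not occur, with $k_*=\infty$ if there is none. Then $k_*$ does not depend on $z_i$, and
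$$\mathbb E\big[k_*\mathbf 1\{k_*<\infty\}\big]\le C.$$
At a cost of $Ce^{-cN}\le C/N^2$ in probability, we may assume that $k_*<\infty$ and that $\theta_{-i}$ stays in $\Theta'$.

Condition on all the data except $x_i$, and let $E\subset X$ be the set of values of $x_i$ for which $\mathcal E_{t,i}$ occurs. By (b), every $x\in E$ satisfies
$$\rho(x;\theta_{-i}^{[t]})\le Ck_*/N.$$
Tile $\mathbb R^d$ by cubes of diameter $1/(\Lambda K\gamma AN)$. The slab covering in Section 2 shows that the cubes meeting $E$ have total volume at most $Ck_*/N$.

*Fine scale.* Fix one such cube $Q$. Divide $E\cap Q$ into at most $2^{MK}$ classes, according to the patterns of instance $i$ at its visits before step $t$. Let $x,x'$ lie in the same class, and let $\theta,\theta'$ be the two resulting runs. We claim that
$$\|\theta^{[s]}-\theta'^{[s]}\|\le\Lambda K\alpha A\|x-x'\|\le N^{-2}\qquad(s\le t).\tag{12}$$

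Suppose that (12) holds up to a time $s<t$. At step $s$, every other instance has margin greater than $N^{-2}$, so its pattern agrees in the two runs. The pattern of instance $i$ agrees by the definition of the class. Hence
$$\|\theta^{[s+1]}-\theta'^{[s+1]}\|\le(1+\Lambda\alpha|S_s|)\|\theta^{[s]}-\theta'^{[s]}\|+\Lambda\alpha\|x-x'\|\,\mathbf 1\{i\in S_s\}.$$
The product of the factors is at most $A$, and the last term occurs at most $K$ times. This proves (12).

Now keep $x'$ fixed. By (12), every $x$ in its class satisfies $\rho(x;\theta'^{[t]})\le2N^{-2}$, for the single parameter $\theta'^{[t]}\in\Theta$. The class is therefore covered by $O(1)$ slabs of width $O(N^{-2})$. These occupy a fraction at most $C/N$ of $Q$.

Summing over the classes and cubes gives $\mathrm{vol}(E)\le Ck_*/N^2$. Multiplying by the density bound and taking expectations completes the proof. ∎

### B.5 Proof of Theorem 11

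Part 1 follows from Theorem 8, since step 4 of Algorithm 2 is exact. Algorithm 1 takes time $O(N+\sum_rF(r))$, where the sum is over the stored radii. Hence part 2 follows from (11).

For part 3, we enlarge $N_0=e^{O(\gamma)}$ as needed. If $N<N_0$, full retraining costs at most $C$. Suppose that $N\ge N_0$, and put $\bar\delta=\max_t\|\delta_J^{[t]}\|$.

A trial at radius $r$ costs $O(m+F(r))$, and $m\le Nr$. If the trial stops at a norm test, Theorem 8 gives
$$\bar\delta>r/(2A)-N^{-b}\ge r/(4A).$$
When $Nr\ge4ARm$, Theorem 9 with $k=\lfloor Nr/(4AR)\rfloor$ gives
$$\Pr\big(\mathcal G,\ \bar\delta>r/(4A)\big)\le Ce^{-cNr}.\tag{13}$$

By (11), the trials with $Nr<8ARm$ have total expected cost at most $Cm$. A larger radius $r$ is tried only after a norm test fails at $r/2$. By (11), (13) and the Cauchy–Schwarz inequality, its expected cost is at most $CNr\,e^{-cNr}$. These costs sum to at most $C$.

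Full retraining costs $O(N)$ and occurs in two cases.

- A margin test fails. By Theorem 8, the counterfactual run then has a retained visit with margin at most $2N^{-b}\le N^{-2}$. By Theorem 10, this has probability at most $C/N$ on $\mathcal G$.
- A norm test fails at the largest radius. That radius satisfies $Nr\ge N^{1-\varepsilon/2}/2\ge4ARm$. By (13), this has probability at most $Ce^{-c\sqrt N}\le C/N$ on $\mathcal G$.

Full retraining therefore adds at most $C$ to the expected time. ∎

### B.6 Proof of Theorem 12

Let $\mathcal A,\mathcal A'\subset\{0,1\}^D$ be an OV instance with $n$ vectors in each set. We construct a dataset in which each of $n$ deletions loads one vector of $\mathcal A$ into the parameter. The remaining steps then test it against every vector of $\mathcal A'$.

*Operations.* Write $\theta=\omega/(16N)$. For $u\in\mathbb R^4$ and $\zeta,s\in\mathbb R$, the instance
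$$x=\Big(\frac{|s|u}{16},\ -\frac{|s|\zeta}{256N}\Big),\qquad y=\operatorname{sign}(s),$$
with $\operatorname{sign}(0)=1$, makes SGD perform
$$\mathrm{Op}(u,\zeta,s):\qquad\omega\leftarrow\omega+s\,u\,\mathbf 1\{\langle u,\omega\rangle>\zeta\}.$$
All instances used below lie in $[-1,1]^5$. Let $e_1,\dots,e_4$ be the standard basis.

Suppose that all coordinates of $\omega$ lie in $[0,2]$ and $|s|\le1$. We implement the instruction "if $\omega_i>\zeta$, add $s$ to $\omega_{i'}$". For $i=i'$, it is a single operation. For $i\ne i'$, use
$$\mathrm{Op}(e_i,\zeta,10),\qquad\mathrm{Op}(e_i+se_{i'},6,1),\qquad\mathrm{Op}(e_i,6,-11).$$
After the first operation, $\omega_i+s\omega_{i'}$ is at least 8 if the condition held, and at most 4 otherwise. Thus either all three operations act, with net effect $se_{i'}$, or none does.

*Loading.* Encode $a\in\{0,1\}^D$ by $\hat a=\sum_ka_k2^{-k}$. For each $a\in\mathcal A$, include the pair
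$$\mathrm{Op}(e_1,-2,-\hat a),\qquad\mathrm{Op}(e_1,-2,\hat a).$$
Let $j(a)$ be the index of the first instance of the pair. After this phase, the original run has $\omega=0$, and the run without $j(a)$ has $\omega=(\hat a,0,0,0)$.

*Testing.* Put $\zeta_k=2^{-k}-2^{-D-1}$. For each $a'\in\mathcal A'$, append the following instructions. We describe their effect on a state $(\hat a,0,0,o)$ with $o\in\{0,1\}$.

1. For $k=1,\dots,D$, under the condition $\omega_1>\zeta_k$, add $2^{-k}$ to $\omega_2$, add $a_k'2^{-k}$ to $\omega_3$, and then subtract $2^{-k}$ from $\omega_1$. The condition holds exactly when $a_k=1$. The state becomes $\big(0,\hat a,\sum_ka_ka'_k2^{-k},o\big)$.
2. Add 1 to $\omega_4$. If $\omega_3>2^{-D-1}$, subtract 1 from $\omega_4$. If $\omega_4>3/2$, subtract 1 from $\omega_4$. Now $\omega_4=\max(o,\mathbf 1\{\langle a,a'\rangle=0\})$.
3. Repeat instruction 1 with $\omega_1$ and $\omega_2$ exchanged, subtracting from $\omega_3$ instead of adding. This restores the first three coordinates to $(\hat a,0,0)$.

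Between instructions, all coordinates stay in $[0,2]$. Pad the dataset with instances $x=0$ so that $N$ is a power of two. Then $N=O(nD)$, and all entries have $O(D+\log N)$ bits.

The original run carries the zero vector, so it ends with $\omega_4=1$. Hence the fourth coordinate of $\delta_{j(a)}^{[T]}$ is zero if $a$ has an orthogonal partner in $\mathcal A'$, and is $-1/(16N)$ otherwise. Estimates with error less than $1/(32N)$ therefore decide the OV instance. For $D=O(\log n)$, the assumed algorithm would do so in time $n^{2-\varepsilon'}\mathrm{polylog}(n)$, contradicting the conjecture. ∎
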